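\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb}

\begin{document}
\sloppy
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\proof}{\emph{Proof.}\ \ }
\newcommand{\qed}{~~$\Box$}
\newcommand{\rz}{{\mathbb{R}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bal}{{\cal B}}
\newcommand{\sys}{{\cal W}}
\newcommand{\cls}{{\cal C}}
\newcommand{\supp}{\mathop{\rm supp}}

\title{{\bf How far the linearizable case of the\\ feedback arc set QAP can be enlarged}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\c{C}ela, Deineko and Woeginger proved that the feedback arc set QAP is linearizable exactly on
the balanced 3-cycle matrices.
Modulo symmetric matrices, these form a linear space of dimension $n-1$.
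We consider classes of linear spaces in which every space contains the balanced 3-cycle matrices,
and which are closed under taking principal submatrices.
We show that if such a class has linear programming formulations of polynomial size, then its
spaces have dimension $O(n)$.
For spaces with bases of polynomial encoding length the same bound follows from polynomial time
solvability, unless all problems in NP have polynomial size circuits for infinitely many input lengths.
The proof extends Mader's theorem on graph minors to linear spaces of skew-symmetric matrices.
\end{abstract}

\medskip
\section{Introduction}
The \emph{feedback arc set QAP} (FAS-QAP) is the special case of the Quadratic Assignment Problem
that asks for a layout of a weighted digraph with the smallest total weight of backward arcs.
Its input is a real $n\times n$ matrix $A=(a_{uv})$, and the layout $\pi\in S_n$ has cost
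\begin{equation}
\label{eq:fas}
f_A(\pi) ~:=~ \sum_{1\le j<i\le n} a_{\pi(i)\pi(j)}.
\end{equation}
The symmetric part of $A$ adds the same amount to every layout.
We therefore take all weight matrices to be skew-symmetric.

An instance is \emph{linearizable} in the sense of Bookhold \cite{Bo1990}, if $f_A$ is the objective
function of a linear assignment problem.
\c{C}ela, Deineko \& Woeginger \cite{CDW2016} proved that this happens precisely for the
\emph{balanced 3-cycle matrices}.
In the skew-symmetric setting these are the matrices with $a_{uv}+a_{vw}+a_{wu}=0$ for all $u,v,w$,
or equivalently those of the form $a_{uv}=x_u-x_v$.
They constitute a space $\bal_n$ of dimension $n-1$, inside an ambient space of dimension $\binom n2$.
The argument in \cite{CDW2016} is driven by two closure properties: the linearizable instances are
closed under linear combinations, and they are closed under principal submatrices.

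It is natural to hope for a much larger well-solvable class with the same two properties.
One could allow a bigger assignment problem, an arbitrary linear program of polynomial size,
or even an arbitrary polynomial time algorithm.
We ask how many dimensions can be gained in this way.

Work on linearizations has concentrated on recognition (Kabadi \& Punnen \cite{KaPu2011}) and on
connections with particular relaxations (Adams \& Waddell \cite{AdWa2014}, Hu \& Sotirov \cite{HuSo2021}).
Well-solvable cases with non-negative weights on special digraphs, such as the recent one of Song,
Yang \& Zang \cite{SYZ2026}, form cones and not linear spaces.
On the negative side, a result of Maksimenko \cite{Ma2017} implies that the space of \emph{all} weight
matrices needs linear programs of exponential size.
We do not know of any earlier lower bound that applies to arbitrary spaces of a given dimension
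containing $\bal_n$.
The difficulty is that in a space of dimension $d$ one can prescribe some $d$ entries, but then has
no control over the remaining ones.

\paragraph{Results of this paper.}
An \emph{enlargement} is a class of linear spaces of weight matrices, in which every space contains
the balanced 3-cycle matrices of its order, and which is closed under principal submatrices.
An \emph{LP formulation} of a space is a linear program with fixed constraints whose objective
depends linearly on $A$ and whose optimum is the minimum of (\ref{eq:fas}).
Section~\ref{sec:spaces} has the formal definitions.
\begin{itemize}
\item
An enlargement with LP formulations of polynomial size has dimension $O(n)$.
This needs no complexity assumption.
Every constant factor can be gained, so that the bound is best possible.
\item
A polynomially solvable enlargement whose spaces have bases of polynomial encoding length has
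dimension $O(n)$, unless every problem in NP has polynomial size circuits for infinitely many
input lengths.
\item
Closure under principal submatrices can be dropped at the price of logarithmic factors:
a space that contains $\bal_n$ and has an LP formulation of polynomial size has
dimension $O(n\log n\log\log n)$.
\end{itemize}

All three results come from one extremal theorem.
Mader \cite{Ma1967} showed that large average degree forces any given graph as a minor.
We define minors of matrix spaces, and we prove that every space of skew-symmetric matrices of
dimension at least $Kn$ contains all graphs with at most $\gamma K$ vertices and edges, where
$\gamma>0$ is an absolute constant.
The balanced 3-cycle matrices then serve to carry out the deletions and contractions.
Other transfers of graph theorems to matrix spaces, concerning properties such as rank and nilpotency,
are due to Meshulam \cite{Me2017} and Li \& al \cite{LQWWZ2023}.

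Our proof adapts the separator construction of Alon, Seymour \& Thomas \cite{AST1990} and
Plotkin, Rao \& Smith \cite{PRS1994}.
The passage from separators to sparsity follows a scheme that goes back to Lipton, Rose \&
Tarjan \cite{LRT1979}; see also Koml\'os \& Szemer\'edi \cite{KoSz1996}.

\paragraph{Organization of the paper.}
Section~\ref{sec:spaces} introduces enlargements, star systems and minors.
Section~\ref{sec:separations} shows that a system with an excluded minor can be cut cheaply, and
Section~\ref{sec:minors} deduces the extremal theorem.
The lower bounds for the FAS-QAP are proved in Section~\ref{sec:fas}.
Section~\ref{sec:conclusion} comments on the traveling salesman QAP and lists two open questions.

\medskip
\section{Matrix spaces and their minors}
\label{sec:spaces}
A \emph{space of order $n$} is a real linear space $L$ of skew-symmetric $n\times n$ matrices.
For a set $J$ of indices, $L[J]$ is the space of all principal submatrices $A[J]$ with $A\in L$.

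\begin{definition}
\label{df:enlargement}
An enlargement is a family $\cls$ of spaces such that every member $L$ of order $n$ contains
$\bal_n$, and such that for every non-empty $J$ the space $L[J]$ is contained in a member
of order $|J|$.
\end{definition}

\begin{definition}
\label{df:lp}
An LP formulation of a space $L$ consists of a polyhedron ${\cal P}\subseteq\rz^d$ and a linear map
$c:L\to\rz^d$ such that
\[ \min_{y\in{\cal P}}~ c(A)^Ty ~=~ \min_{\pi\in S_n} f_A(\pi) \mbox{\qquad for all $A\in L$.} \]
Its size is the number of inequalities in the description of ${\cal P}$.
\end{definition}

A space of linearizable instances has an LP formulation of size $n^2$: linearize a basis, extend
linearly, and let ${\cal P}$ be the assignment polytope.
For the matrix with entries $a_{uv}=x_u-x_v$, the linearization is
\begin{equation}
\label{eq:potential}
f_A(\pi) ~=~ \sum_{v=1}^n x_v\,\bigl(2\,\mbox{pos}(v)-n-1\bigr),
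\end{equation}
where $\mbox{pos}(v)=\pi^{-1}(v)$ is the position of $v$ in the layout.

\begin{example}
\label{ex:hubs}
{\rm
Fix $q\ge0$, and let $L_n$ consist of the skew-symmetric matrices that become balanced 3-cycle matrices when
their first $q$ rows and columns are removed (for $n\le q$, of all skew-symmetric matrices).
These spaces form an enlargement, and $\dim L_n=(q+1)n-\binom{q+2}{2}$ for $n>q$.
Once the positions of the vertices $1,\ldots,q$ are fixed, (\ref{eq:potential}) leaves a linear assignment
problem whose costs are linear in $A$.
Hence at most $n^q$ assignment problems solve the instance, and their disjunctive
combination \cite{Ba1979} is an LP formulation of size $O(n^{q+2})$.
}
\end{example}

For a vertex $v$ and a vector $w$ with $w(v)=0$, the \emph{star} of $(v,w)$ is the skew-symmetric
matrix that has $w$ in row $v$, has $-w$ in column $v$, and is zero elsewhere.
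A \emph{system} $\sys$ on a finite set $V$ specifies for every $v\in V$ a subspace
$W_v\subseteq\rz^V$ of vectors that vanish at $v$.
In the \emph{star system} of a space $L$, the subspace $W_v$ consists of all $w$ for which the star
of $(v,w)$ lies in $L$.
A \emph{subsystem} replaces every $W_v$ by a subspace.

Two operations must be kept apart.
The \emph{restriction} $W_v|_S$ arises by forgetting the coordinates outside $S$, and the spaces
$W_v|_S$ with $v\in S$ form the system $\sys[S]$.
In contrast,
\[ W_v(X) ~:=~ \{w\in W_v:~ \supp w\subseteq X\}. \]
If $\sys$ is the star system of $L$, then $\sys[S]$ is a subsystem of the star system of $L[S]$.
The graph $\Gamma(X)$ has vertex set $X$, and it joins $v$ and $u$ if some vector in $W_v(X)$ is
non-zero at $u$, or vice versa.

\begin{definition}
\label{df:minor}
A graph $H$ is a minor of a system $\sys$, if there are disjoint non-empty sets $X_i$, $i\in V(H)$,
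with union $S$ such that the following holds in $\sys[S]$.
\begin{itemize}
\itemsep=0.0ex
\item[(i)] Every graph $\Gamma(X_i)$ is connected.
\item[(ii)] The ends $i,j$ of every edge of $H$ can be ordered so that for some $v\in X_i$, the
space $W_v(X_j)$ contains a vector whose entries have non-zero sum.
\end{itemize}
A graph is a minor of a space $L$, if it is a minor of the star system of some $L[J]$.
\end{definition}

Every graph defines a system, in which $W_v$ is spanned by the unit vectors of the neighbors of $v$.
The minors of this system are the usual minors of the graph.
In a general system, we call a pair $\{v,u\}\subseteq S$ \emph{free in $S$} if $W_v|_S$ contains the
unit vector of $u$, or vice versa.

\begin{observation}
\label{ob:minor}
Minors of subsystems and of restrictions of $\sys$ are minors of $\sys$.
So is the graph of free pairs in any set $S$.
Every graph minor of a minor of $\sys$ is a minor of $\sys$.
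\end{observation}
\proof
The first two statements are immediate, with singletons $X_i$ for the second.
To delete a vertex $i$, remove $X_i$ from $S$.
To contract an edge $ij$, use the set $X_i\cup X_j$; the vector from (ii) makes $\Gamma(X_i\cup X_j)$ connected.
\qed

\bigskip
The \emph{size} of a graph is its number of vertices plus its number of edges.
By replacing vertices with paths, every graph of size $k$ becomes a minor of a \emph{subcubic} graph
(of maximum degree at most three) with at most $2k$ vertices.

A non-zero vector in a subspace $W\subseteq\rz^V$ is \emph{elementary}, if its support is minimal under
inclusion among the non-zero vectors of $W$.
\begin{observation}
\label{ob:elementary}
Every $W(X)$ is spanned by elementary vectors of $W$.
If the elementary vectors of $W$ have at most $z$ non-zero entries, then so do the elementary
vectors of every restriction $W|_S$.
\end{observation}
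\proof
The support of a non-zero $w\in W$ contains the support of an elementary vector, and subtracting a
suitable multiple of that vector shrinks $\supp w$.
This proves the first claim.
Now let $w|_S$ be elementary in $W|_S$.
By the first claim, some elementary $w'\in W$ with $\supp w'\subseteq\supp w$ is non-zero on $S$.
By minimality $w'|_S$ and $w|_S$ have the same support.
\qed

\medskip
\section{Separations of systems}
\label{sec:separations}
A \emph{separation} of a system on $N$ vertices is a partition $(P,Z,Q)$ of the vertices with
$|P|,|Q|\le\frac34N$; parts may be empty.
Its \emph{loss} is
\begin{equation}
\label{eq:loss}
\sum_{v\in P}\dim W_v(Q) ~+~ \sum_{v\in Q}\dim W_v(P).
\end{equation}
For the system of a graph, this is twice the number of edges between $P$ and $Q$.
We start with systems whose elementary vectors are short.
The double subdivision in the following proof is borrowed from work on induced minors \cite{KoLo2024}.

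\begin{lemma}
\label{le:short}
Let $\sys$ be a system on $N$ vertices whose elementary vectors have at most $z\ge1$ non-zero entries.
Suppose that some subcubic graph $H$ with at most $k$ vertices is not a minor of $\sys$.
Then for all $0<\alpha\le1$ and $0<\delta\le N$ there is a separation with loss at most $2\delta N$ and
\[ |Z| ~\le~ \alpha N+O\bigl(kz^2\alpha^{-1}\log(2N/\delta)\bigr). \]
\end{lemma}
\proof
We may assume $N\ge2$.
Put $\ell=1+\lceil\log(N/\delta)/\log(1+\alpha)\rceil$.
Let $H'$ result from $H$ by subdividing every edge twice; it has at most $4k$ vertices.

We maintain a partition of the vertex set $V$ into sets $P$, $Z_0$, $R$ and \emph{clusters} $C_i$,
indexed by a set $I\subseteq V(H')$.
Initially $R=V$ and $I=\emptyset$.
During the construction, $W_v(\cdot)$ and $\Gamma(\cdot)$ refer to the current system $\sys[V\setminus P]$.
We keep two invariants.
\begin{itemize}
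\itemsep=0.0ex
\item[(a)] Every cluster satisfies $1\le|C_i|\le13z^2\ell$, and $\Gamma(C_i)$ is connected.
\item[(b)] Every edge of $H'[I]$ has a \emph{link}: a vertex $v$ in one of its two clusters, and a
non-zero vector of $W_v$ that is supported in the other cluster.
\end{itemize}
Moving other vertices to $P$ destroys neither the connectivity of a cluster nor a link.

We claim that $I\ne V(H')$ at all times.
Otherwise consider an edge of $H$ with subdivision vertices $i$ and $j$, named so that the vector $w$
of the link between them is supported in $C_j$.
The other link at $C_j$ has either its vertex or its support in $C_j$; call this subset $Y$.
Replace $C_j$ by the vertex set of a shortest path in $\Gamma(C_j)$ from $\supp w$ to $Y$.
Do this for every edge of $H$, and restrict the system to the union of the clusters.
All clusters stay connected and all links stay non-zero, and each of the vectors $w$ now has exactly one
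non-zero entry.
For $h\in V(H)$, let $X_h$ be the union of the clusters of $h$ and of its neighbors in $H'$.
These sets satisfy Definition~\ref{df:minor}, a contradiction.

As long as $|R|>N/2$, we perform the first of the following steps that applies.
\begin{enumerate}
\itemsep=0.0ex
\item If some vertex has degree less than $\delta$ in $\Gamma(R)$, move it to $P$.
\item If a non-empty $Y\subseteq R$ with $|Y|\le|R|/2$ has at most $\alpha|Y|$ outside neighbors
in $\Gamma(R)$, move $Y$ to $P$ and these neighbors to $Z_0$.
\item If for some $i\in I$ we have $W_v(R)=0$ for all $v\in C_i$ and $W_v(C_i)=0$ for all $v\in R$,
move $C_i$ to $P$ and remove $i$ from $I$.
\item Otherwise choose $j\in V(H')\setminus I$, and move a new cluster $C_j$ out of $R$.
\end{enumerate}

The cluster in Step~4 is found as follows.
As Steps~1 and~2 do not apply, every ball of radius $1$ in $\Gamma(R)$ has more than $\delta$ vertices,
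and balls grow by a factor of at least $1+\alpha$ until they cover more than half of $R$.
Hence $\Gamma(R)$ is connected and has diameter at most $2\ell$.
Consider each of the at most three neighbors $i\in I$ of $j$, and recall that Step~3 does not apply.
If $W_v(C_i)\ne0$ for some $v\in R$, we mark $v$.
Otherwise $W_v(R)$ contains an elementary vector for some $v\in C_i$, and we mark its support.
By Observation~\ref{ob:elementary}, at most $3z$ vertices are marked.
We join all of them to one vertex of $R$ by shortest paths in $\Gamma(R)$.
Every edge on these paths is witnessed by an elementary vector supported in $R$.
Let $C_j$ consist of the chosen vertex, the paths, and the supports of the witnesses.
Then $|C_j|\le1+6z\ell(z+1)\le13z^2\ell$, and (a) and (b) hold.

Every step enlarges $P$ or shrinks $R$, and so the process ends.
After every step $|P|\le N-|R|/2\le\frac34N$, where $R$ is the set before that step.
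At the end we put $Q=R$, and we let $Z$ be the union of $Z_0$ and the clusters.
This is a separation with $|Z|\le\alpha N+52kz^2\ell$.

It remains to bound the loss in the original system.
Consider the step that moves a vertex $v$ to $P$.
The original space $W_v(Q)$ embeds into the space $W_v(Q)$ of the system at that moment.
The latter has dimension less than $\delta$ in Step~1, and it is zero in Steps~2 and~3.
Hence the first sum in (\ref{eq:loss}) is at most $\delta N$.
For $v\in Q$, the number $\dim W_v(P)$ is the total decrease in the dimension of the current space of $v$.
Moving a set $Y$ to $P$ decreases this dimension by the current value of $\dim W_v(Y)$.
This is zero in Steps~2 and~3.
In Step~1 it is at most one, and it is zero unless $v$ is one of the fewer than $\delta$ neighbors of the
moved vertex.
Hence the second sum is at most $\delta N$ as well.
\qed

\bigskip
Long elementary vectors will be handled by random sampling.
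For every $v$ fix a set $B_v$ of $\dim W_v$ coordinates on which the restriction of $W_v$ is bijective.
The \emph{base graph} of the system joins every $v$ to all vertices in $B_v$.

\begin{lemma}
\label{le:free}
Let $G$ be the base graph of a system on $N$ vertices in which every space $W_v$ is supported on at
most $\Delta$ coordinates.
Let $S$ contain every vertex independently with probability $p\le\frac12$.
Then the expected number of edges of $G[S]$ that are not free in $S$ is at most $2p^3\Delta N$.
\end{lemma}
\proof
Fix $v$, and let $\phi_u$ be the functional $w\mapsto w(u)$ on $W_v$.
For $u\in B_v$, let $E_u$ be the event that $\phi_u$ is spanned by the $\phi_x$ with $x\in S\setminus\{u,v\}$.
Since $\phi_v=0$, a pair $\{v,u\}\subseteq S$ is free unless $E_u$ occurs.
By independence,
\[ \Pr[v,u\in S\mbox{ and }E_u] ~=~ p^2\Pr[E_u] ~\le~ 2p^2\Pr[u\notin S\mbox{ and }E_u]. \]
The $\phi_u$ with $u\in B_v$ are linearly independent.
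So the number of $u\in B_v$ for which $E_u$ occurs is at most the number of $x\in S$ with $\phi_x\ne0$,
whose expectation is at most $p\Delta$.
Now sum over $u$ and $v$.
\qed

\bigskip
We use two standard facts.
Here $\lambda_2$ denotes the second smallest eigenvalue of the Laplacian of a graph.
\begin{proposition}
\label{pr:cheeger}
(Mohar \cite{Mo1989})~
Let a graph have at least four vertices and maximum degree at most $D$.
If every set $Y$ of at most half of the vertices is left by at least $h|Y|$ edges, then $\lambda_2\ge h^2/(2D)$.
\qed
\end{proposition}

\begin{proposition}
\label{pr:chernoff}
(Tropp \cite[Theorem~1.1]{Tr2012})~
Let $Y$ be a finite sum of independent positive semidefinite $m\times m$ matrices of norm at most $r$,
and let $\|\mathbb{E}Y\|\le\mu$.
Then $\Pr[\,\|Y\|\ge(1+\theta)\mu\,]\le m\exp(-\theta^2\mu/(3r))$ for $0\le\theta\le1$.
\qed
\end{proposition}
The statement in \cite{Tr2012} has $\mu=\|\mathbb{E}Y\|$; larger values of $\mu$ are covered by adding
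deterministic multiples of the identity.

\begin{lemma}
\label{le:sample}
Let $G$ be a graph on $m$ vertices with $\lambda_2\ge\lambda>0$, and with all degrees between $2\lambda$ and $D$.
Let $S$ contain every vertex independently with probability $p$.
With probability at least $1-3m\exp(-p\lambda^3/(96D^{5/2}))$, the graph $G[S]$ has maximum degree at
most $2pD$, and every non-empty $X\subseteq S$ is left by at least
$\frac12p\lambda\,|X|\,|S\setminus X|/|S|$ of its edges.
\end{lemma}
\proof
Put $\theta=\lambda/(4D)$, and let $d_v$ be the degree of $v$.
Let $\Lambda$ be the diagonal matrix with entries $d_v-\lambda\ge\lambda$, and let $M$ result from the
adjacency matrix by subtracting $\lambda/m$ from every entry.
The condition $\lambda_2\ge\lambda$ says that $M\preceq\Lambda$.
Hence $U=\Lambda^{-1/2}M\Lambda^{-1/2}$ has no eigenvalue above~$1$.
The rows of $M$ have length at most $\sqrt D+\lambda/\sqrt m\le2\sqrt D$, and so the rows of $U$ have
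length at most $r=2\sqrt D/\lambda$.

Let $U_+$ result from $U$ by replacing its negative eigenvalues with zero.
Then $U\preceq U_+$ and $\|U_+\|\le1$.
The diagonal entries of $U_+$ are at most $r$, because $\|U_+x\|\le\|Ux\|$ for all $x$.
Let $y_v$ be the columns of $U_+^{1/2}$, so that $\|y_v\|^2\le r$.
The matrix $U_+[S]$ has the same norm as $\sum_{v\in S}y_vy_v^T$, whose expectation is $pU_+$.
By Proposition~\ref{pr:chernoff}, this norm exceeds $(1+\theta)p$ with probability at most
$m\exp(-p\lambda^3/(96D^{5/2}))$.
By the scalar Chernoff bound, with at most twice this probability some vertex $v$ has a number of
neighbors in $S$ that differs from $pd_v$ by more than $\theta pd_v$.

Suppose that neither happens, and let $x$ be supported on $S$ with $\sum_vx_v=0$.
The quadratic form of the adjacency matrix at $x$ equals $x^TMx\le(1+\theta)p\,x^T\Lambda x$.
Hence the Laplacian form of $G[S]$ at $x$ is at least
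\[ p\sum_v\bigl((1-\theta)d_v-(1+\theta)(d_v-\lambda)\bigr)x_v^2
~\ge~ p(\lambda-2\theta D)\|x\|^2 ~=~ \tfrac12p\lambda\|x\|^2. \]
Apply this to the indicator vector of $X$ minus its mean over $S$.
\qed

\bigskip
We can now remove the restriction on the elementary vectors.
\begin{lemma}
\label{le:separation}
There is a constant $t_0$ with the following property.
Let $K\ge1$, let $\sys$ be a system on $N=tK$ vertices with $t\ge t_0$ and $\dim W_v\le K$ for all $v$,
and put $\eps=t^{-1/1000}$.
If some subcubic graph $H$ with at most $K/\eps$ vertices is not a minor of $\sys$, then $\sys$ has a
separation with $|Z|\le4\eps N$ and loss at most $2\eps KN$.
\end{lemma}
\proof
All estimates below hold once $t_0$ is large enough.
We first make the supports small.
Start with $T=\emptyset$.
As long as some vertex $u$ lies in the supports of more than $K/\eps$ of the spaces $W_v(V\setminus T)$,
add $u$ to $T$.
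Each addition decreases $\sum_v\dim W_v(V\setminus T)$ by more than $K/\eps$, so that there are at most
$\eps N$ additions.
Afterwards the supports have total size at most $KN/\eps$.
Hence for at most $\eps N$ vertices $v$, the support of $W_v(V\setminus T)$ is larger than $\Delta=K/\eps^2$.
We add these vertices to $T$, too.

Let $\sys'$ be the system on $V'=V\setminus T$ with spaces $W'_v=W_v(V')$.
It is a subsystem of $\sys[V']$, and so $H$ is not a minor of it.
Adding $T$ to the middle part turns a separation of $\sys'$ into a separation of $\sys$ with the same loss.
It therefore suffices to separate $\sys'$ with $|Z|\le2\eps N$ and loss at most $2\eps KN$.

\emph{Case 1: $t\ge K^3$.}
Apply Lemma~\ref{le:short} to $\sys'$ with $z=\Delta$, $\alpha=\eps$ and $\delta=\eps K$.
Since $K^3\le Nt^{-1/3}$, this gives $|Z|\le\eps N+O(K^3\eps^{-6}\log t)\le2\eps N$, and the loss is as required.

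\emph{Case 2: $t<K^3$.}
Now $K$ is large, $N\le K^4$, and $\eps\ge K^{-0.003}$.
The base graph $G$ of $\sys'$ has maximum degree at most $K+K/\eps\le D:=2K/\eps$.
As $\dim W'_v(X)\le|B_v\cap X|$ for every $X$, the loss of a separation is at most twice the number of
edges of $G$ between $P$ and $Q$.

Start with $R=V'$.
As long as $|R|>\frac34|V'|$ and some non-empty $Y\subseteq R$ with $|Y|\le|R|/2$ sends at most
$\eps K|Y|$ edges to $R\setminus Y$, remove $Y$ from $R$.
If this ends with $|R|\le\frac34|V'|$, then $|R|\ge\frac38|V'|$, and $(V'\setminus R,\emptyset,R)$ is the
desired separation.
We show that the other outcome is impossible.

In that outcome $|R|\ge N/4$, all degrees in $G[R]$ exceed $\eps K$, and
Proposition~\ref{pr:cheeger} gives $\lambda_2(G[R])\ge\lambda:=\eps^3K/4$.
Sample the vertices of $V'$ with probability $p=\eps^6$, and let $S$ be the part of the sample in $R$.
Since
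\[ p\lambda^3/D^{5/2} ~=~ \Omega(\eps^{17.5}K^{1/2}) ~=~ \Omega(K^{0.44}), \]
the conclusion of Lemma~\ref{le:sample} for $G[R]$ fails with probability less than $\frac14$.
The inequality $|S|\ge pN/8$ also fails with probability less than $\frac14$.
A pair in $S$ that is free in the whole sample is free in $S$.
So by Lemma~\ref{le:free}, with probability at least $\frac12$ at most $4p^3\Delta N$ edges of $G[S]$ are not
free in $S$.
Fix a set $S$ with all three properties, and note that $4p^3\Delta N\le32\eps^4pK|S|$.

Let $\Phi$ be the graph on $S$ formed by the free edges of $G[S]$.
By Observation~\ref{ob:minor}, it does not have $H$ as a minor.
Apply Lemma~\ref{le:short} to the system of $\Phi$, with $z=1$, $\alpha=\eps^5$ and $\delta=\eps^4pK$.
We get a separation $(P,Z,Q)$ of $S$ with at most $\eps^4pK|S|$ edges of $\Phi$ between $P$ and $Q$, and with
\[ |Z| ~\le~ \eps^5|S|+O(K\eps^{-6}\log t) ~\le~ 2\eps^5|S|. \]
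At most $2pD|Z|\le8\eps^4pK|S|$ edges of $G[S]$ meet $Z$.
Altogether, at most $41\eps^4pK|S|$ edges of $G[S]$ leave $P$.
But $|S|/5\le|P|\le\frac34|S|$, and so Lemma~\ref{le:sample} yields at least $\eps^3pK|S|/50$ such edges.
For small $\eps$ this is a contradiction.
\qed

\medskip
\section{Large spaces have large minors}
\label{sec:minors}
In this section we prove the extremal theorem.
We need the following quantitative form of Mader's theorem.
\begin{proposition}
\label{pr:reedwood}
(Reed \& Wood \cite{ReWo2016})~
A graph of average degree at least $7k$ has every graph of size at most $k$ as a minor.
\qed
\end{proposition}

\begin{theorem}
\label{th:mader}
There is a constant $0<\gamma<1$ with the following property.
Let $K\ge1$ be an integer, and let $L$ be a space of order $n$ with $\dim L\ge Kn$.
Then there is an index set $J$ with $|J|>K$, such that every graph of size at most
$\gamma K(|J|/K)^{\gamma}$ is a minor of $L[J]$.
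\end{theorem}
\proof
Let $V$ be a smallest non-empty index set with $\dim L[V]\ge K|V|$; then $|V|>K$.
For every $v\in V$, the kernel of the restriction map from $L[V]$ to $L[V\setminus\{v\}]$ has dimension
at least $K$, and it consists of stars at $v$.
Hence the star system of $L[V]$ has a subsystem $\sys$ with $\dim W_v=K$ for all $v$.
We will find the minors in some $\sys[J]$.

Put $\rho(S)=\sum_{v\in S}\dim W_v|_S$, so that $\rho(V)=K|V|$.
Consider a separation $(P,Z,Q)$ of $\sys[S]$.
Forgetting the coordinates in $Q$ reduces the dimension at a vertex $v\in P$ by exactly its term
in (\ref{eq:loss}), and symmetrically for $v\in Q$.
Thus
\begin{equation}
\label{eq:split}
\rho(S) ~\le~ \rho(P\cup Z)+\rho(Q\cup Z)+K|Z|+\mbox{loss}.
\end{equation}
Put $c=1/1000$ and $b=10/((5/4)^c-1)$, and define $g(x)=Kx\,(1-b(K/x)^c)$.
Increase the constant $t_0$ of Lemma~\ref{le:separation} so that $b(4/t_0)^c\le\frac12$.
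Call $S$ \emph{heavy} if $|S|\ge t_0K/4$ and $\rho(S)\ge g(|S|)$.
If $|V|<t_0K$, let $J=V$.
Otherwise $V$ is heavy, and we let $J$ be a smallest heavy set.
In either case $N=|J|$ satisfies $N>K$ and $\rho(J)\ge KN/2$.

Suppose first that $N<t_0K$.
The base graph of $\sys[J]$ has at least $KN/4$ edges.
Apply Lemma~\ref{le:free} with $\Delta=t_0K$ and $p=1/(16t_0)$.
The expected number of free pairs in $S$ is at least $p^2KN/8$, while the expected size of $S$ is $pN$.
Hence some $S$ has more than $pK|S|/9$ free pairs, and these form a graph of average degree at least $K/(72t_0)$.
By Proposition~\ref{pr:reedwood}, all graphs of size at most $K/(504t_0)$ are minors of $\sys[J]$.

Now suppose that $N\ge t_0K$, and put $\eps=(K/N)^c$.
We claim that all subcubic graphs with at most $K/\eps$ vertices are minors of $\sys[J]$.
Otherwise Lemma~\ref{le:separation} provides a separation.
The sizes $N_1$ and $N_2$ of $P\cup Z$ and $Q\cup Z$ lie between $N/4$ and $\frac45N$, and
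$N\le N_1+N_2\le(1+4\eps)N$.
In particular $N_1^{1-c}+N_2^{1-c}\ge(5/4)^cN^{1-c}$.
Neither of the two sets is heavy, and so (\ref{eq:split}) gives
\[ \rho(J) ~<~ g(N_1)+g(N_2)+6\eps KN ~\le~ KN-\bigl(b(5/4)^c-10\bigr)\eps KN ~=~ g(N). \]
This contradicts the choice of $J$.
Consequently all graphs of size at most $\frac12K(N/K)^c$ are minors of $\sys[J]$.

The constant $\gamma=\min\{c,1/(504t_0^2)\}$ covers both cases.
\qed

\bigskip
The size bound in Theorem~\ref{th:mader} is at least $\gamma K$ and at least $\gamma|J|^{\gamma}$.
The linear dependence on $K$ is best possible: the block diagonal matrices with blocks of order $2K+1$
form a space of dimension $Kn$, and it has no connected minor with more than $2K+1$ vertices.

\medskip
\section{The feedback arc set QAP on a linear space}
\label{sec:fas}
To turn a minor into a hard instance, we force each set $X_i$ to occupy consecutive positions.
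Recall that a pair with $u$ placed before $u'$ has cost $-a_{uu'}$.
A skew-symmetric matrix with index set $Y$ is \emph{tight}, if for every optimal layout of $Y$ and every
non-empty proper prefix of that layout, the pairs between the prefix and the rest have negative total cost.

\begin{lemma}
\label{le:tight}
If $\Gamma(X)$ is connected, then some linear combination of stars $(v,w)$ with $v\in X$ and $w\in W_v(X)$
is tight on $X$.
\end{lemma}
\proof
The zero matrix on a single vertex is tight.
Suppose that we have a tight combination $A$ on a non-empty proper subset $Y$ of $X$.
By connectivity there are $v\in X$ and $w\in W_v(X)$, such that $E=\{v\}\cup\supp w$ meets $Y$ and is not
contained in $Y$.
If $v\notin Y$, then $w$ is non-zero on $Y$.
So when $v$ is inserted into a fixed optimal layout of $Y$, the cost in the star of $(v,w)$ of the pairs
between $v$ and $Y$ is not the same for all positions.
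Replacing $w$ by $-w$ if necessary, we may assume that it is negative for some position.

Let $A'$ be the matrix on $Y\cup E$ that adds the star of $(v,w)$ to a large positive multiple of $A$.
An optimal layout for $A'$ orders $Y$ optimally for $A$, and subject to this it minimizes the cost of the star.
Hence every $u\in E\setminus(Y\cup\{v\})$ lies on that side of $v$ where the pair $\{v,u\}$ costs $-|w(u)|$.
If $v\notin Y$, then moreover the pairs between $v$ and $Y$ have negative total cost.

Consider a non-empty proper prefix of such a layout.
If it splits $Y$, then the separated pairs have negative cost, since $A$ is tight and its multiple is large.
Otherwise it separates $v$ from some vertices of $E\setminus Y$, or from the whole of $Y$, or both.
Each of these contributes a negative cost, and all other separated pairs cost zero.
So $A'$ is tight, and we continue until $Y=X$.
\qed

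\begin{lemma}
\label{le:embed}
Let $H$ be a minor of a space $L\supseteq\bal_n$, with sets $X_i$.
Then there are matrices $A_1,A_2,A_3\in L$ such that the set $\Pi$ of layouts that lexicographically
minimize $(f_{A_1},f_{A_2},f_{A_3})$ has the following properties.
\begin{itemize}
\itemsep=0.0ex
\item[(i)] In every layout in $\Pi$ each $X_i$ is consecutive, and every order of the sets $X_i$ occurs.
\item[(ii)] For every edge $ij$ of $H$ there is a matrix $A_{ij}\in L$ whose cost on $\Pi$ equals, up to an
additive constant, $-1$ if $X_i$ precedes $X_j$ and $+1$ otherwise.
\end{itemize}
If $L$ has a rational basis, then all these matrices can be chosen rational, with encoding length polynomial in
that of the basis.
\end{lemma}
\proof
By (\ref{eq:potential}), every function $\sum_vx_v\,\mbox{pos}(v)$ is up to an additive constant the
cost function of a matrix in $L$.
Let $S$ be the union of the sets $X_i$.
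For $A_1$ we use $x_v=0$ on $S$, and the values $-1,-2,\ldots$ on the other vertices.
The optimal layouts begin with $S$ in arbitrary order, and continue with the other vertices in one fixed order.
On these layouts, $f_A$ and $f_{A[S]}$ differ by a constant for every $A\in L$.
(This observation is also behind the lemma on principal submatrices in \cite{CDW2016}.)

The stars in Definition~\ref{df:minor} lie in $L[S]$.
By Lemma~\ref{le:tight} we can choose $A_2\in L$ so that $A_2[S]$ is a sum of tight matrices, one on every $X_i$.
The layouts that survive the second minimization order each $X_i$ optimally, and interleave these sets arbitrarily.

For $v\in S$ let $r_v$ be the sum of row $v$ of $A_2[S]$.
Choose $A_3$ with the cost function $-\sum_{v\in S}r_v\,\mbox{pos}(v)$.
Suppose that a surviving layout puts the vertices of $X_i$ at positions $p_1<\cdots<p_m$, and let $s_h$ be
the sum of $r_v$ over the first $h$ of them.
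Then $s_m=0$ by skew-symmetry, and $s_h>0$ for $1\le h<m$ by tightness.
The contribution of $X_i$ to $f_{A_3}$ is
\[ \sum_{h=1}^{m-1} s_h\,(p_{h+1}-p_h). \]
For given internal orders, the total is minimal exactly if all sets $X_i$ are consecutive.
It then does not depend on the order of these sets.
This proves (i).

For (ii), take the star from Definition~\ref{df:minor}(ii), divide it by the sum of the entries of its vector,
and extend it to a matrix $A_{ij}\in L$.
For the reverse order of the ends put $A_{ji}=-A_{ij}$.

Finally, let $L$ have a rational basis.
Each star that we use, together with its extension to $L$, is specified by homogeneous linear equations
and one condition that an entry or a sum of entries be non-zero.
So it can be chosen integral and of polynomial length.
In Lemma~\ref{le:tight}, the multiplier $1+2\sum_u|w(u)|$ is then large enough, and there are at most $n$ rounds.
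\qed

\bigskip
The \emph{extension complexity} of a polytope is the least number of inequalities that describe a
polyhedron of which it is an affine image.
It does not increase when we pass to a face or to an affine image.
\begin{proposition}
\label{pr:gjw}
(G\"o\"os, Jain \& Watson \cite{GJW2018})~
There are $m$-vertex graphs of bounded degree whose stable set polytopes have extension
complexity $2^{\Omega(m/\log m)}$.
\qed
\end{proposition}

\begin{lemma}
\label{le:lp}
Let $k$ be sufficiently large, and let all graphs of size at most $k$ be minors of a space $L\supseteq\bal_n$.
Then every LP formulation of $L$ has size $2^{\Omega(k/\log k)}$.
\end{lemma}
\proof
Every layout $\pi$ defines a linear functional $A\mapsto f_A(\pi)$ on $L$.
Let ${\cal Q}$ be the convex hull of these functionals.
In an LP formulation, the adjoint of $c$ maps ${\cal P}$ onto a polyhedron on which every $A\in L$ has the
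same minimum as on ${\cal Q}$.
So this polyhedron is ${\cal Q}$, and the size of the formulation is at least the extension complexity of ${\cal Q}$.

Take a graph $G$ from Proposition~\ref{pr:gjw}.
As in Karp's reduction \cite{Ka1972}, let $H$ have two vertices $i',i''$ and an edge $i'i''$ for every vertex
$i$ of $G$, and two edges $i''j'$ and $j''i'$ for every edge $ij$ of $G$.
For a suitable $m=\Omega(k)$, the graph $H$ has size at most $k$.
The set $\Pi$ in Lemma~\ref{le:embed} spans a face of ${\cal Q}$.
The matrices $A_{ij}$ map this face affinely onto the convex hull of the $\pm1$ vectors of the acyclic
orientations of $H$.
Pass to the face on which the edges of the second kind are directed from $i''$ to $j'$ and from $j''$ to $i'$.
Such an orientation is acyclic exactly if the vertices $i$ with an arc from $i'$ to $i''$ form a
stable set in $G$.
So this face is affinely isomorphic to the stable set polytope of $G$.
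\qed

\begin{theorem}
\label{th:main.lp}
There is a constant $\beta>0$ such that every enlargement $\cls$ satisfies at least one of the following statements.
\begin{itemize}
\itemsep=0.0ex
\item[(i)] There is a constant $C$ such that all members of order $n$ have dimension at most $Cn$.
\item[(ii)] For infinitely many $n$, some member of order $n$ has no LP formulation of size less than $2^{n^{\beta}}$.
\end{itemize}
In particular, an enlargement with LP formulations of polynomial size has dimension $O(n)$.
\end{theorem}
\proof
Suppose that (i) fails.
Then for every $K$, Theorem~\ref{th:mader} applies to some member $L$ and yields a set $J$ with $|J|>K$.
Let $L'$ be a member of order $|J|$ that contains $L[J]$.
All graphs of size at most $\gamma|J|^{\gamma}$ are minors of $L'$.
For large $K$, Lemma~\ref{le:lp} shows that $L'$ is as in (ii), with $\beta=\gamma/2$.
\qed

\bigskip
By Example~\ref{ex:hubs}, the constant $C$ cannot be chosen independently of the class.
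Next we turn to arbitrary algorithms.
A family of spaces has \emph{short bases}, if its members of order $n$ have rational bases of encoding
length $n^{O(1)}$.
It is \emph{polynomially solvable}, if one polynomial time algorithm finds an optimal layout when it is
given such a basis of a member and a rational matrix in that member.

\begin{theorem}
\label{th:main.time}
A polynomially solvable enlargement with short bases has dimension $O(n)$, unless every problem in NP has
polynomial size circuits for infinitely many input lengths.
\end{theorem}
\proof
Suppose that the dimension is not $O(n)$.
As in the preceding proof, for infinitely many $n$ some member of order $n$ has the complete graph on
$h=\Omega(n^{\gamma/2})$ vertices as a minor.
We hard-wire its basis and the matrices from Lemma~\ref{le:embed} into a circuit.

Given a digraph on $h$ vertices, let $(d_{ij})$ be its adjacency matrix minus the transpose, and put
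$A_4=\sum_{i<j}d_{ij}A_{ij}$.
Scale $A_1,\ldots,A_4$ to integer matrices by positive factors, and let the integer $M$ be just larger than
twice the sum of the absolute values of all their entries.
The matrix $M^3A_1+M^2A_2+MA_3+A_4$ lies in the member and has polynomial length.
An optimal layout for it lies in $\Pi$ and minimizes $f_{A_4}$ there.
The order of the sets $X_i$ in this layout gives a minimum feedback arc set of the digraph.

Since $n$ is polynomial in $h$, the feedback arc set problem has polynomial size circuits for infinitely
many $h$.
By padding with isolated vertices, these circuits also handle all smaller digraphs.
The problem is NP-complete \cite{Ka1972}, and the theorem follows.
\qed

\bigskip
Our last result does not assume closure under principal submatrices.
\begin{theorem}
\label{th:single}
For every $n$, let $L_n\supseteq\bal_n$ be a space of order $n$.
\begin{itemize}
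\itemsep=0.0ex
\item[(i)] If $\dim L_n\ge Kn$ for a sufficiently large integer $K$, then every LP formulation of $L_n$ has
size $2^{\Omega(K/\log K)}$.
Hence formulations of polynomial size imply $\dim L_n=O(n\log n\log\log n)$.
\item[(ii)] Let the spaces have short bases, and let $\dim L_n\ge n^{1+\eta}$ for some fixed $\eta>0$ and
all large $n$.
Then they are not polynomially solvable, unless ${\rm NP}\subseteq{\rm P/poly}$.
\end{itemize}
\end{theorem}
\proof
By Theorem~\ref{th:mader}, all graphs of size at most $\gamma K$ are minors of some $L_n[J]$, and hence of $L_n$.
Lemma~\ref{le:lp} now gives (i).
In (ii), every $L_n$ with $n$ large has a complete minor on $\Omega(n^{\eta/2})$ vertices.
The proof of Theorem~\ref{th:main.time} then yields circuits for all input lengths.
\qed

\medskip
\section{Conclusion}
\label{sec:conclusion}
Among the enlargements with LP formulations of polynomial size, the balanced 3-cycle matrices of
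\cite{CDW2016} already have the largest possible order of dimension.
Passing from assignment problems to general linear programs gains only a constant factor.

The other problem studied in \cite{CDW2016} behaves differently.
The linearizable instances of the traveling salesman QAP are the weak sum matrices, which form a space of
dimension $O(n)$.
Lawler \cite{La1971} solved the TSP on upper triangular matrices in polynomial time, and adding a
weak sum matrix changes all tour lengths equally.
The resulting class is linear, closed under principal submatrices, polynomially solvable, and of
quadratic dimension.
So Theorem~\ref{th:main.time} has no counterpart for the TSP.

Two questions remain open.
The first is whether the logarithmic factors in the dimension bound of Theorem~\ref{th:single}(i) can be removed.
The second is whether Theorem~\ref{th:main.lp} holds for classes that do not contain $\bal_n$.
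Theorem~\ref{th:mader} does not use that assumption, but the contractions in Lemma~\ref{le:embed} do.

\end{document}
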